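# Regret Matching⁺ with Restarts: Tight Individual and Social Regret in Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farina, Grand-Clément, Kroer, Lee and Luo (2023) stabilize predictive Regret Matching⁺ (RM⁺) in two ways: by restarting it, and by removing a neighborhood of the origin from its domain. They obtain $O(T^{1/4})$ individual regret for both methods, but $O(1)$ social regret only for the second. We determine the worst-case regret of the restarted algorithm under simultaneous self-play with a common step size, in normal-form games of fixed, sufficiently large size. With the best step size for the horizon, both individual and social regret are $\Theta(T^{1/4})$ for three or more players, $\Theta(T^{1/6})$ for two players, and $\Theta(1)$ in two-player zero-sum games. Our bounds also match at every sufficiently small step size. Moreover, for each fixed step size there is a $4\times4\times2$ game in which social regret grows as $\Omega(\sqrt T)$.

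## 1 Introduction

RM⁺ [15] and its predictive version [9] are standard components of solvers for large games. Unlike optimistic mirror descent [12, 14], they can change strategy abruptly when their weight vector is near the origin, and this can harm the other players. Farina et al. [8] identified the problem and proposed two remedies. *Stable Predictive RM⁺* resets the weights whenever all of them fall below a threshold. *Smooth Predictive RM⁺* projects the weights away from the origin.

The guarantees for the two remedies differ. For projection, [8, Theorem 4.2] gives constant social regret. For restarting, [8, Theorem 4.1] gives only $O(T^{1/4})$ individual regret, and the authors name asynchronous restarts as the technical obstacle to a constant social bound. One might expect a better analysis to close this gap. That is what happened for optimistic Hedge, whose individual regret bound fell from $T^{1/4}$ [14] to $T^{1/6}$ for two players [4], then to a polylogarithm [6], and finally to a constant [10].

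We show that restarting behaves differently. Our **main contributions** are the following.

1. For every step size $\eta>0$, we construct a $4\times4\times2$ game in which individual and social regret both grow at rate $\Omega(\min\{\eta,1\}\sqrt T)$. It follows that no tuning improves the exponent $1/4$, and that constant social regret fails. In this game all restarts are simultaneous, and the player who suffers never restarts.

2. For two players, we construct games, depending on $\eta$ and $T$, that force $\Omega(T^{1/6})$ individual and social regret at every step size. The number of actions is an absolute constant.

3. We prove matching upper bounds for all $\eta\le\eta_0$, where $\eta_0$ depends only on the size of the game. In two-player zero-sum games we obtain constant individual regret, which improves the convergence guarantee for restarting from $O(T^{-3/4})$ to $O(1/T)$.

The table gives the worst case of either notion of regret, for games of fixed, sufficiently large size and $T\ge1/\eta$.

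| Games | Step size $\eta\le\eta_0$ | Best step size |
|---|---|---|
| Two-player zero-sum | $\Theta(1/\eta)$ | $\Theta(1)$ |
| Two-player general-sum | $\Theta(1/\eta+\eta^{1/2}T^{1/4})$ | $\Theta(T^{1/6})$ |
| Three or more players | $\Theta(1/\eta+\eta\sqrt T)$ | $\Theta(T^{1/4})$ |

To our knowledge, the bound of [8] was the best available for this algorithm. Later work obtains $O(1/T)$ zero-sum rates by changing the update. Some variants prevent the norm of the weights from decreasing [16, 13], and another combines a halved prediction with alternation [11]. The restarts in [3] follow a different rule and serve last-iterate convergence. The lower bound for predictive RM⁺ in [7] concerns alternating regret against an adversary.

We use several ideas from earlier work. Zhang et al. [16] single out the shrinking norm as the weakness of predictive RM⁺, and our examples use it to drive the restarts. Dagan et al. [5] separate two players from three for optimistic Hedge, and their lower bound also has a third player observing two others. Their mechanism is a fast oscillation that needs about $\log(1/\eta)$ actions, while ours is a rare jump in a game of constant size. Our upper bounds adapt the one-step improvement property of RM⁺ [2, 1, 11], as well as the argument of Chen and Peng [4] that bounds one player's movement by the other's.

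## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, $e_a$ for a standard basis vector, and $[\cdot]^+$ for the coordinatewise positive part. Inequalities between vectors are coordinatewise. We set $\bar\eta=\min\{\eta,1\}$.

**Multiplayer Normal-Form Games.** There are $n$ players, each with at most $d$ actions and payoffs in $[-1,1]$. In round $t$ they simultaneously choose mixed strategies $x_i^t$. Player $i$ observes the vector $u_i^t$ of expected payoffs of its actions. Define
$$r_i^t=u_i^t-\langle u_i^t,x_i^t\rangle\mathbf 1,\qquad \mathrm{Reg}_i^T=\max_a\sum_{t=1}^Tr^t_{i,a}.$$
The individual regret of a run is $\max_i\mathrm{Reg}_i^T$, and its social regret is $\sum_i\mathrm{Reg}_i^T$. We omit $i$ when the player is clear.

**Stable Predictive RM⁺.** Every player runs Algorithm 1 of [8] with the predictions of [8, Theorem 4.1]. Only the ratio of step size to threshold matters, so we set the threshold to $1$. Starting from $w^0=\mathbf 1$ and $m^1=0$, the player computes
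$$z^t=[w^{t-1}+\eta m^t]^+,\qquad x^t=z^t/\|z^t\|_1,\qquad \bar w^t=[w^{t-1}+\eta r^t]^+,$$
$$(w^t,m^{t+1})=\begin{cases}(\mathbf 1,0)&\text{if }\bar w^t\le\mathbf 1\quad\text{(a restart)},\\ (\bar w^t,r^t)&\text{otherwise.}\end{cases}$$
If $z^t=0$, then $x^t$ is uniform.

Let $p^t=\bar w^t-w^{t-1}-\eta r^t\ge0$. We call coordinate $a$ *truncated* in round $t$ if $p_a^t>0$. Note that $\langle p^t,\bar w^t\rangle=0$ and $\langle r^t,z^t\rangle=0$. Summing the updates gives
$$\eta\sum_{t=1}^Tr_a^t=w_a^T-1-\sum_{t=1}^Tp_a^t-\sum_{t=1}^T(w_a^t-\bar w_a^t).\tag{1}$$
In particular, $\mathrm{Reg}^T\le\|w^T\|/\eta$.

The next lemma is an exact form of the usual one-step inequality for predictive mirror descent [12, 9]. All proofs are in the appendices.

**Lemma 2.1.** *Let $A_t=\|z^t-w^{t-1}\|^2$ and $E_t=\|\bar w^t-z^t\|^2+2\langle z^t,p^t\rangle$. Then*
$$\|\bar w^t\|^2=\|w^{t-1}\|^2-A_t+E_t,\qquad 0\le E_t\le\eta^2\|r^t-m^t\|^2.$$
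*The bound on $E_t$ holds coordinate by coordinate.*

Thus a player who keeps moving and predicts well loses norm, and eventually restarts.

## 3 Instability of Stable Predictive RM⁺

A restart restores the weight of actions that the player had abandoned. Its strategy can therefore jump by a constant amount, however small $\eta$ is. Our games make such jumps recur and turn each one into regret for another player.

**Three players.** Players 1 and 2 have four actions each. Let $\beta=(7,2,2,0)/16$, and let $Kx=(x_2-x_3,\ x_3-x_1,\ x_1-x_2,\ 0)$ be rock-paper-scissors on the first three actions. When one of these players uses $x$, the other has utility vector
$$\frac\alpha\eta\Big(x_4\beta+\delta(Kx-e_4)\Big),\tag{2}$$
where $\alpha\le\bar\eta$ and $\delta$ is a small constant. The two players always have the same state. Their first restart returns both to the initial state, so their play is periodic.

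**Lemma 3.1.** *There are absolute constants $\delta,\alpha_0,c,C>0$ such that, for $\alpha\le\alpha_0$, the first restart occurs in a round $P\in[c/\alpha^2,C/\alpha^2]$, and:*

*(a) coordinates $1,2,3$ are never truncated;*

*(b) $x_4^t=\bar w_4^t=0$ for $P/2<t\le P$;*

*(c) there is $t_0\le P/2$ such that $x_4^t\ge1/100$ for all $t\le t_0$ and $\alpha\sum_{t\le t_0}x_4^t\ge4$.*

So $x_4$ jumps from $0$ to $1/4$ every $P$ rounds. Player 3 has two actions, with utility vector
$$\Big(0,\ \frac1{160P}-x_4\Big).\tag{3}$$
During each period it moves weight of order $\eta$ onto its slightly profitable second action. The next jump costs it more than it earned, and the square of its first weight grows by $\Omega(\eta^2)$ per period.

For social regret, we must also keep the regrets of players 1 and 2 from becoming very negative. We choose $\alpha$ so that one of their weights equals exactly $1$ at the restart.

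**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. For every $\eta>0$ there is a $4\times4\times2$ game in which, for all $T\ge1$,*
$$\mathrm{Reg}_1^T=\mathrm{Reg}_2^T\ge-1/\eta,\qquad \mathrm{Reg}_3^T\ge c\,\bar\eta\sqrt T-C/\bar\eta.$$

**Two players.** Now the player who suffers must also drive the opponent's restarts. Its strategy slows down as its weights grow, so the construction has to work over a wide range of time scales.

Player 1 has $k$ copies of an action $+$, $k$ copies of an action $-$, and two more actions $\ell$ and $\tau$. For its strategy $x$, let $q$ be the total probability of $+$ minus the total probability of $-$. Player 2 has actions $0,+,-$ and strategy $y$. Their utility vectors $u$ and $v$ are
$$\begin{gathered}u_\pm=\mp\frac\alpha\eta(y_+-y_-),\qquad u_\ell=-\frac\alpha\eta(y_++y_-),\qquad u_\tau=-\frac\alpha\eta,\\ v_0=0,\qquad v_\pm=-\frac{x_\tau}2+\frac\varepsilon2\Big(k^2x_\ell\pm\big(k^{3/2}x_\ell+q\big)\Big).\end{gathered}\tag{4}$$

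Play between restarts has three stages. First, player 1 abandons $\tau$. Next it abandons $\ell$, while player 2 places a little weight on $+$ and $-$. Finally, the players oscillate as in matching pennies until player 1 has lost enough norm to restart. The restart revives $\tau$, which penalizes player 2 for the weight it has placed.

**Theorem 3.3.** *There are absolute constants $d_0,c,C>0$ with the following property. For every $\eta>0$ and $T\ge1$ there is a $d_0\times3$ game in which both $\mathrm{Reg}_2^T$ and $\mathrm{Reg}_1^T+\mathrm{Reg}_2^T$ are at least*
$$c\,\bar\eta^{1/2}T^{1/4}-C/\bar\eta.$$

## 4 Matching Upper Bounds

**Theorem 4.1.** *For all $n,d$ there are $\eta_0,C>0$ such that the following holds in every game with $n$ players and at most $d$ actions each. For all $\eta\le\eta_0$, all $T$ and every player $i$,*
$$\mathrm{Reg}_i^T\le\begin{cases}C\,(1/\eta+\eta\sqrt T)&\text{in general},\\ C\,(1/\eta+\eta^{1/2}T^{1/4})&\text{if }n=2,\\ 4\sqrt d/\eta&\text{if }n=2\text{ and the game is zero-sum}.\end{cases}$$

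In the zero-sum case, the duality gap of the average strategies equals the social regret divided by $T$. It is therefore at most $8\sqrt d/(\eta T)$.

**Remark.** The proof in [8, Appendix D] bounds every player's change of strategy by $O(\eta)$ in each round after the last restart of player $i$. By Lemma 3.1, this estimate can fail when another player restarts. Theorem 4.1 confirms the stated $O(T^{1/4})$ dependence on the horizon for finite games. We do not track the dependence on the size of the game.

The proof charges each jump to the movement that preceded it, and compares movement with improvement in utility. Fix an interval $I=\{t_0+1,\dots,T\}$ with $t_0\ge1$. For player $i$, let $B_t=\|\bar w^t-w^{t-1}\|^2$ and $\nu_t=\|w^{t-1}\|_1\ge1$, and define
$$M_i=\sum_{t\in I}\frac{B_t}{\nu_t},\qquad V_i=\sum_{t\in I}\|x_i^t-x_i^{t-1}\|^2,\qquad G_i=\eta\sum_{t\in I}\langle u_i^t,x_i^t-x_i^{t-1}\rangle.$$
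Let $\Lambda_t=\sum_i\|x_i^t-x_i^{t-1}\|^2$ and $V=\sum_iV_i$. In the next lemma, $\lesssim$ and $O(\cdot)$ hide constants depending only on $n$ and $d$.

**Lemma 4.2.** *For $\eta$ sufficiently small in terms of $n$ and $d$, every player satisfies*
$$V_i\lesssim1+M_i+\eta^2V,\tag{5}$$
$$\tfrac12M_i-O(\eta)(1+V)\le G_i\lesssim1+M_i+\eta V.\tag{6}$$
*If player $i$ does not restart in $I$, then also*
$$V_i\lesssim1+\sum_{t\in I}(B_t+\eta^2\Lambda_t)/\nu_t^2.\tag{7}$$

A player whose norm grows must move little compared with the others. In a zero-sum game, $G_1$ and $G_2$ are nearly equal, so its opponent also moves little and the growth is impossible.

**Corollary 4.3.** *Fix $d\ge\max\{d_0,4\}$ and one of the following classes of games with at most $d$ actions per player: two-player zero-sum games, two-player games, or $n$-player games for a fixed $n\ge3$. For $\eta\le\eta_0$, the worst-case individual regret and the worst-case social regret are both $\Theta(\min\{T,f\})$, where, respectively,*
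$$f=1/\eta,\qquad f=1/\eta+\eta^{1/2}T^{1/4},\qquad f=1/\eta+\eta\sqrt T.$$
*The infimum of either worst case over all $\eta>0$ is $\Theta(1)$, $\Theta(T^{1/6})$ and $\Theta(T^{1/4})$, respectively.*

## 5 Conclusion

With a small constant step size, restarting gives predictive RM⁺ constant regret in two-player zero-sum games. In general-sum games it has polynomial worst-case social regret under every tuning, which separates it from the projection method of [8].

Our lower-bound games depend on the step size, and the two-player games also depend on the horizon. We do not know whether a single game attains the same exponents for all tunings. Alternating updates and the optimal dependence on the size of the game also remain open.

## References

[1] I. Anagnostides, E. Tewolde, B. H. Zhang, I. Panageas, V. Conitzer, T. Sandholm. Convergence of regret matching in potential games and constrained optimization. Preprint, 2025.

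[2] N. Burch, M. Moravčík, M. Schmid. Revisiting CFR⁺ and alternating updates. arXiv:1810.11542.

[3] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, W. Zheng. Last-iterate convergence properties of regret-matching algorithms in games. arXiv:2311.00676.

[4] X. Chen, B. Peng. Hedging in games: Faster convergence of external and swap regrets. arXiv:2006.04953.

[5] Y. Dagan, N. Eisen, L. Erez, T. Koren. Optimistic Hedge in general-sum games: Fundamental limits and regret bounds via temporal approximation. arXiv:2611.07078.

[6] C. Daskalakis, M. Fishelson, N. Golowich. Near-optimal no-regret learning in general games. arXiv:2108.06924.

[7] S. Hait et al. Alternating regret for online convex optimization. arXiv:2502.12529.

[8] G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo. Regret Matching⁺: (In)stability and fast convergence in games. arXiv:2305.14709.

[9] G. Farina, C. Kroer, T. Sandholm. Faster game solving via predictive Blackwell approachability: Connecting regret matching and mirror descent. AAAI, 2021.

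[10] J. Ha. A horizon-independent regret bound for Optimistic Hedge in general-sum games. arXiv:2609.22839.

[11] A. D. Nguyen, I. Anagnostides, B. H. Zhang, T. Sandholm. On the convergence of alternating regret matching algorithms. arXiv:2611.02521.

[12] A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.

[13] M. Sullins, I. A. Kash. IR-PRM⁺ with previous-utility prediction: Constant regret and best-iterate convergence. arXiv:2610.19016.

[14] V. Syrgkanis, A. Agarwal, H. Luo, R. E. Schapire. Fast convergence of regularized learning in games. NeurIPS, 2015.

[15] O. Tammelin. Solving large imperfect information games using CFR⁺. Preprint, 2014.

[16] B. H. Zhang, I. Anagnostides, T. Sandholm. Scale-invariant regret matching and online learning with optimal convergence: Bridging theory and practice in zero-sum games. arXiv:2510.04407.

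## A Proof of Lemma 2.1

Drop the time indices and write $w=w^{t-1}$. Since $\langle z,r\rangle=0$, we have $\langle z,\bar w-w\rangle=\langle z,p\rangle$. Hence
$$\|\bar w-z\|^2-\|w-z\|^2=\|\bar w\|^2-\|w\|^2-2\langle z,p\rangle,$$
which is the identity.

If $z_ap_a=0$, coordinate $a$ contributes $(\bar w_a-z_a)^2\le\eta^2(r_a-m_a)^2$ to $E_t$. Otherwise $\bar w_a=0$ and $z_a+p_a=\eta(m_a-r_a)$, and the contribution is $z_a^2+2z_ap_a\le(z_a+p_a)^2$. ∎

## B Proof of Lemma 3.1

We absorb the factor $\alpha/\eta$ into the step size. The step size is then $\alpha$ and the utility vector is $x_4\beta+\delta(Kx-e_4)$.

Let $L=80\ln(2/\delta)+1$. Here $o(1)$ denotes a quantity that becomes arbitrarily small when we first choose $\delta$ small and then $\alpha_0$ small. For example, $\delta L$, $\alpha L$ and $\alpha/\delta$ are all $o(1)$.

Since $\langle x,Kx\rangle=0$ and $\beta_a\ge1/8$ for $a\le3$,
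$$r_4=-\delta(1-x_4)-x_4\langle\beta,x\rangle\le-(1-x_4)(\delta+x_4/8).\tag{8}$$
So the fourth weight is nonincreasing until the first restart. Up to and including that round, Lemma 2.1 gives
$$\|\bar w^t\|^2=4+O(\alpha^2t).\tag{9}$$

**The fourth action disappears.** Consider rounds $t\le L/\alpha$ with $w_4^{t-1}>0$. We show by induction that no restart occurs and that the first three weights stay at least $0.4$.

Under the induction hypothesis, these three coordinates are not truncated in round $t$. With $\theta_t=\alpha\sum_{s\le t}x_4^s$, we get $\bar w_a^t-\bar w_4^t=\theta_t\beta_a+O(\delta L+\alpha)$. Therefore
$$\bar w^t=\bar w_4^t\mathbf 1+\theta_t\beta+o(1),\qquad 2-o(1)\le2\bar w_4^t+\theta_t\|\beta\|,\tag{10}$$
where the second relation uses (9). As $\|\beta\|=\sqrt{57}/16<1/2$, for $a\le3$ we have
$$\bar w_a^t\ge\bar w_4^t+\theta_t/8-o(1)\ge1/2-o(1).$$

The hypothesis and (9) also give $x_4^t\le1/2$ and $\|z^t\|_1\le5$, so $x_4^t\ge(w_4^{t-1}-2\alpha)/5$. By (8),
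$$r_4^t\le-\delta/2\qquad\text{and}\qquad r_4^t\le-(\delta+w_4^{t-1})/80.$$
A restart would require $4-\|\bar w^t\|^2\ge1-\bar w_4^t\ge\min\{1,\alpha\delta t/2\}$, contrary to (9). This completes the induction.

While $w_4$ stays positive, $w_4+\delta$ contracts by a factor $1-\alpha/80$ per round. So $w_4$ reaches zero in some round $t_1\le L/\alpha$. By (9) and (10), $\theta_{t_1}=32/\sqrt{57}+o(1)>4$, and
$$S:=w_1^{t_1}+w_2^{t_1}+w_3^{t_1}=22/\sqrt{57}+o(1)\in(2.9,2.92).$$

Let $t_0\le t_1$ be the first round with $\theta_{t_0}\ge4$. For $t\le t_0$, (10) gives $\bar w_4^t\ge1-\sqrt{57}/8-o(1)>0.055$. Hence $x_4^t\ge1/100$ in these rounds.

**The norm decreases.** From round $t_1+1$ through the restart, $x_4=\bar w_4=0$ and $r_a=\delta(Kx)_a$ for $a\le3$. These three regrets sum to zero. As long as the weights have sum $S$ and squared norm at most $4.01$, each of the first three is at least $2.9-\sqrt{8.02}>0.06$. They are therefore not truncated, and their sum remains $S$.

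Let $t\ge t_1+2$, with no earlier restart. Some coordinate of $w^{t-1}$ exceeds $1$, so $\max_ax_a^{t-1}\ge1/2.92-O(\alpha)>0.34$. Consequently,
$$A_t=\alpha^2\delta^2\|Kx^{t-1}\|^2=3\alpha^2\delta^2\big\|x^{t-1}-(\tfrac13,\tfrac13,\tfrac13,0)\big\|^2=\Omega(\alpha^2\delta^2).$$
Also $E_t\le\alpha^2\|r^t-r^{t-1}\|^2=O(\alpha^4)$. The squared norm thus falls by $\Omega(\alpha^2\delta^2)$ per round. It stays below $4.01$, and a restart occurs in a round $P=O(1/(\alpha\delta)^2)$.

At the restart $\|\bar w^P\|^2\le3$, so (9) gives $P=\Omega(1/\alpha^2)$. In particular $t_1\le P/2$. Properties (a)–(c) follow, using periodicity for (a). ∎

## C Proof of Theorem 3.2

**Players 1 and 2.** Let $\bar\alpha=\min\{\bar\eta,\alpha_0\}$. By Lemma 3.1, there is an absolute constant $c'\in(0,1)$ with $P(c'\bar\alpha)>P(\bar\alpha)$.

Suppose that $\max_a\bar w_a^{P(\alpha)}<1$ for every $\alpha\in[c'\bar\alpha,\bar\alpha]$. In the rounds $1\le t<P(\alpha)$, the maximum is strictly greater than $1$. The iterates up to the first restart depend continuously on $\alpha$, because $z^t\ne0$. So $P$ is locally constant on this interval, hence constant, a contradiction.

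We may therefore fix $\alpha=\Theta(\bar\eta)$ and an action $a$ with $\bar w_a^P=1$. By Lemma 3.1(b), $a\le3$. This coordinate is never truncated and never raised by a restart. By (1), both players have regret at least $-1/\eta$ at all times.

**Player 3.** Put $\kappa=1/160$ and $\varepsilon=\kappa/P$. We may assume $\varepsilon\le1/400$. Write $(0,v^t)$ for the utility vector (3), $w=(\rho,s)$, $z=(\hat\rho,\hat s)$, and $y=\hat s/(\hat\rho+\hat s)$. Then
$$r^t=\big(-v^ty^t,\ v^t(1-y^t)\big),\qquad v^t\le\varepsilon.$$

Call the first $t_0$ rounds of a period its *opening*. There $v^t\le-\frac34x_4^t$, and in the first round $v^t\le-1/5$. During an opening, $\rho$ does not decrease and $s$ does not increase. If $y\le1/2$ throughout, the decrements applied to $s$ total at least $\frac38\eta\cdot\frac4\alpha\ge\max\{1,\kappa\eta\}$.

In the first opening $\hat s\le1\le\hat\rho$, so it ends with $s=0$. Its first round already gives $\rho\ge1+\eta/10$.

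Let $\rho_j$ be the value of $\rho$ after $j$ periods. The following facts hold by a joint induction on time.

- After an opening ends with $s=0$, we have $s,\hat s\le\eta\varepsilon P=\kappa\eta$ through the end of the next opening.
- If $\rho_j\ge1+\eta/20$, then throughout period $j+1$,
$$\rho,\hat\rho\ge\rho_j-\kappa\eta\ge\max\{\rho_j/2,\ 1+\kappa\eta\}.$$
The same bound holds after round 1 of the first period, with $1+\eta/10$ in place of $\rho_j$. In particular $\rho_1\ge1+\eta/20$.
- Hence player 3 does not restart, $y\le1/2$, and the next opening again ends with $s=0$. In period $j+1$ we also have $y\le2\kappa\eta/\rho_j$.

To close the induction, we show that $\rho_j$ increases. In the second half of a period $v^t=\varepsilon$, so the period ends with $s\ge\kappa\eta/4$. In the first round of period $j+1$, we thus have $\kappa\eta/4\le\hat s\le\hat\rho\le\rho_j$, and so $y\ge\kappa\eta/(8\rho_j)$. This round raises $\rho$ by at least $\kappa\eta^2/(40\rho_j)$.

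All decreases of $\rho$ during the period total at most
$$P\eta\varepsilon\cdot\frac{2\kappa\eta}{\rho_j}=\frac{\kappa\eta^2}{80\rho_j}.$$
It follows that $\rho_{j+1}^2\ge\rho_j^2+\kappa\eta^2/40$.

The first coordinate is never truncated or reset, so (1) yields
$$\mathrm{Reg}_3^T\ge(\rho^T-1)/\eta\ge\Omega\big(\sqrt{T/P}\big)-O(1)-1/\eta.$$
Since $P=O(1/\bar\eta^2)$, the theorem follows. ∎

## D Proof of Theorem 3.3

### D.1 Parameters

Let $R\ge1/\bar\eta$ be a parameter to be chosen later. In the game (4), set
$$\alpha=\bar\eta/k^2,\qquad\varepsilon=\alpha/(k^6R).$$
For large $k$, all payoffs lie in $[-1,1]$. In Sections D.1 and D.2, implied constants are independent of $k$, and $o(1)$ refers to $k\to\infty$, uniformly in all other parameters.

Copies of an action always have equal weights. Write $w_\pm,w_\ell,w_\tau$ for the weights of player 1, and $(\rho,s_+,s_-)$ for those of player 2. A hat marks a quantity computed from $z$ instead of $w$. The symbol $\Delta$ denotes the change in one round, before any reset.

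The restarts of player 1 divide time into *epochs*. Stage 1 of an epoch consists of its initial rounds with $x_\tau>0$. Let $\rho_j$ be the value of $\rho$ at the end of Stage 1 of epoch $j$, and define
$$\sigma_j=k^{-3}\sqrt{\eta\rho_j/R},\qquad\mu_j=\sigma_j/\rho_j,\qquad h_j=\alpha\mu_j=\eta\varepsilon/\sigma_j.$$
If $1+\eta/(7k)\le\rho_j\le\eta R$, then for large $k$,
$$\sigma_j\le\eta k^{-3},\qquad\frac1{k^3R}\le\mu_j\le3k^{-5/2}\bar\eta\le\alpha,\qquad\mu_j^2\le h_j\le\alpha^2\le k^{-4}.\tag{11}$$

**Lemma D.1.** *For sufficiently large $k$, we have $1+\eta/(7k)\le\rho_1=O(1+\eta)$. Moreover, if $\rho_1,\dots,\rho_j\le\eta R$, then:*

*(a) epoch $j$ lasts between $\Omega(1/(kh_j^2))$ and $1/h_j^2$ rounds;*

*(b) $w_+$ is not truncated in epoch $j$, and the restart raises it by $O(h_j)$;*

*(c) $\rho_{j+1}-\rho_j=(1+o(1))\,\eta\mu_j/\sqrt{32k}$, and between these two times $\rho\ge\rho_j-\eta\mu_j>1$.*

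### D.2 Proof of Lemma D.1

We use induction on $j$. Along with the lemma, we prove that on entering epoch $j+1$,
$$\rho=\rho_j+O(\eta\mu_j/k^2),\qquad s_\pm=O(\sigma_j\sqrt k),\qquad y_++y_-=(1+o(1))\mu_j\sqrt{k/2},\tag{12}$$
where $y$ is the first strategy played in that epoch.

**Stage 1.** Each weight of player 1 moves by at most $2\alpha$ per round. In the first $15k/\bar\eta$ rounds, all its weights are therefore $1+O(1/k)$, and $v_\pm=-(1+o(1))/(4k)$.

In these rounds player 2 has $r_0\ge0$ and $r_\pm=v_\pm y_0+O(\varepsilon k^2)$. Inductively, action $0$ remains its most likely action, so $y_0\ge1/3$ and $r_\pm\le-1/(13k)$. There are two cases.

- In the first epoch, $s_\pm$ vanish within $\lceil13k/\eta\rceil$ rounds. Each of these rounds raises $\rho$ by $O(\eta/k)$, and the first raises it by at least $\eta/(7k)$.
- In epoch $j+1$, (11) and (12) give $s_\pm=O(\eta k^{-5/2})$, so both vanish in the first round. That round raises $\rho$ by $(1+o(1))\frac\eta{4k}\mu_j\sqrt{k/2}$.

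After $s_\pm$ vanish, player 2 plays $e_0$ as long as all subsequently observed values of $v_\pm$ are nonpositive. While it does so, $\rho$ is constant and every weight of player 1 other than $w_\tau$ grows by $\alpha x_\tau$ per round. Within $2/\alpha$ rounds of the start of the epoch, these weights remain $1+O(1/k)$. In these rounds and the earlier ones, $\eta r_\tau=-(1+o(1))\alpha$.

In every round of Stage 1 except the last, it follows that $\hat w_\tau\ge\alpha/2$. Then $x_\tau\ge\alpha/(5k)$, which makes $v_\pm<0$. So player 2 does keep playing $e_0$ through the end of Stage 1, which lasts $(1+o(1))/\alpha$ rounds. This proves the bounds on $\rho_1$ and, given (12), the formula in (c).

No restart interrupts this stage. In its $t$-th round, Lemma 2.1 gives
$$\|\bar w\|^2=2k+2+O(k\alpha^2t)=2k+2+o(1),$$
whereas a restart would require $2k+2-\|\bar w\|^2\ge1-\bar w_\tau\ge\min\{1,\alpha t/2\}$.

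At the end of the stage, $w_\tau\le2\alpha$. Both $s_\pm$ and the next values of $\hat s_\pm$ are $O(k\eta\varepsilon)$.

**Rescaled variables.** Write $\sigma,\mu,h$ for $\sigma_j,\mu_j,h_j$, and put
$$S=w_++w_-,\quad W=w_+-w_-,\quad Z=\frac{s_++s_-}\sigma,\quad D=\frac{s_+-s_-}\sigma,\quad N=\frac{\hat\rho+\hat s_++\hat s_-}{\rho_j}.$$
Then $y_++y_-=\mu\hat Z/N$ and $y_+-y_-=\mu\hat D/N$.

In the remaining stages we will have $y_\pm=o(1)$. Hence $\eta r_\tau=-(1+o(1))\alpha$, so $x_\tau$ stays zero and $w_\tau$ vanishes within two rounds. In the absence of truncation, the other updates read
$$\begin{gathered}\Delta Z=hk^2x_\ell+2\Delta\rho/\sigma,\qquad\Delta D=h(k^{3/2}x_\ell+q),\qquad\Delta W=-2h\hat D/N,\\ \Delta S=2h(q\hat D+x_\ell\hat Z)/N,\qquad\Delta w_\ell=-h\hat Z/N+\Delta S/2.\end{gathered}\tag{13}$$

In each stage below, we assume coarse bounds on these variables and derive strictly better ones. A single round changes each variable by $o(1)$, so induction on the round justifies the assumptions.

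**Stage 2.** Let $\omega=h\sqrt{k/2}$ and $Z'=Z/\sqrt{k/2}$. Initially $Z,D=O(kh)=o(1)$ and $w_\pm,w_\ell=1+o(1)$. Consider at most $2/\omega$ rounds, until $w_\ell$ reaches zero. Assume $|Z'|,|D|,w_\ell\le2$ and $w_\pm,N\in[1/2,2]$.

By (13), $\Delta S,\Delta W=O(h)$. Thus $w_\pm=1+o(1)$, $q=o(1)$ and $x_\ell=(w_\ell+o(1))/(2k)$. Also,
$$\Delta\rho=-\eta\langle v,y\rangle=O(\sigma hk^{3/2}\mu)=o(\sigma h).$$
The total change of $\rho$ is $O(k\sigma\mu)$, so $N=1+o(1)$. Now (13) becomes
$$\Delta Z'=\omega(w_\ell+o(1)),\qquad\Delta w_\ell=-\omega(Z'+o(1)),\qquad\Delta D=\Delta Z/\sqrt k+o(h).$$
By the discrete Grönwall inequality, after $t$ rounds
$$(w_\ell,Z')=(\cos\omega t,\sin\omega t)+o(1),\qquad D=Z'/\sqrt2+o(1).$$
The weights $s_\pm$ are indeed not truncated. Their increments are positive while $w_\ell\ge1/2$, and afterwards $Z\ge\sqrt k/2$ while $|D|\le1$.

So $w_\ell$ reaches zero when $\omega t=\pi/2+o(1)$. We end Stage 2 two rounds later, at which point
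$$Z=(1+o(1))\sqrt{k/2},\qquad D=1/\sqrt2+o(1),\qquad S=2+o(1),\qquad W=o(1).\tag{14}$$

The first two rounds of this stage change the squared norm of player 1 by $O(k\alpha^2)$. In later rounds, coordinate $\tau$ contributes nothing to $A_t$ or $E_t$, and the other coordinates of $\eta r$ and $\eta m$ are $O(h\sqrt k)$. The total change is therefore $O(k\alpha^2+k^2h^2/\omega)=o(1)$.

Hence $\|\bar w\|^2=2k+2+o(1)$ throughout. This excludes a restart, because $w_\tau\le2\alpha$. At the end of the stage it also gives
$$Q:=S^2+W^2=\tfrac2k\|w\|^2=4+(4+o(1))/k.\tag{15}$$

**Stage 3.** Consider at most $n_0=\lfloor k^{-1/2}h^{-2}\rfloor$ further rounds, up to and including a restart. Here $r_\ell,r_\tau\le0$, so $x_\ell=x_\tau=0$. Assume
$$|D|\le1,\quad1.4\le S\le2.1,\quad|W|\le1.35,\quad\sqrt k/2\le Z\le\sqrt k,\quad1/2\le N\le2.$$
These bounds exclude truncation of $w_\pm$ and $s_\pm$ and keep $\hat w_\pm,\hat s_\pm$ positive. We have $q=\hat W/\hat S$ and
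$$\Delta D=hq,\qquad\iota:=(\Delta S,\Delta W)=\frac{2h\hat D}N(q,-1),\qquad\Delta\rho=-\frac{\sigma\mu}4\Delta S,\qquad\Delta Z=\frac{2\Delta\rho}\sigma.$$

The last two equations telescope. Together with Stage 2, they give
$$\rho=\rho_j+O(k\sigma\mu),\qquad Z=(1+o(1))\sqrt{k/2},\qquad N=1+o(1).$$
By (11), this proves the lower bound on $\rho$ in (c), and it proves (12) once we know that the stage ends in a restart. The sum of player 2's weights changes by $3\Delta\rho$ per round, so $\Delta N=O(\mu^2h)=O(h^2)$.

The increments of $D,S,W$ are $O(h)$, and so are their differences from $\hat D,\hat S,\hat W$. It follows that $\iota^t-\iota^{t-1}=O(h^2)$ and
$$\Delta(D^2/N-S)=O(h^2).$$
The vector $\iota^t$ is orthogonal to $(\hat S^t,\hat W^t)=(S^{t-1},W^{t-1})+\iota^{t-1}$. Therefore
$$\Delta Q=\|\iota^t\|^2-2\langle\iota^{t-1},\iota^t\rangle=-4h^2D^2(1+q^2)/N^2+O(h^3).\tag{16}$$
Since $n_0h^2=o(1)$, these estimates and (14) show that
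$$D^2+2-S=\tfrac12+o(1),\qquad S^2+W^2=4+o(1).\tag{17}$$
Thus $3/2-o(1)\le S\le2+o(1)$, $|D|\le1/\sqrt2+o(1)$ and $|W|\le\sqrt7/2+o(1)$. This improves all the assumed bounds.

Next, $\Delta(DW)=hqW-2hD^2/N+O(h^2)$. Summing over any interval $I$ of this stage gives
$$\sum_I2hD^2/N=\sum_IhqW+O(1).\tag{18}$$

*Claim 1: $Q\ge4-O(h)$ in every round of Stage 3, including a restart round.*

Fix such a round $t$. Let $I=(t',t]$ be the longest interval of Stage 3 ending at $t$ on which $q$ does not take both signs. If $t'$ is the last round of Stage 2, then $Q^{t'}>4$ by (15). Otherwise $q^{t'}q^{t'+1}\le0$, so $W^{t'}=O(h)$. There was no restart at $t'$, so one of $w_\pm^{t'}$ exceeds $1$, and $Q^{t'}\ge4-O(h)$.

On $I$ we have $\sum_Ih|q|=|D^t-D^{t'}|=O(1)$. By (18), $\sum_Ih^2D^2=O(h)$. By (16), $Q$ falls by only $O(h)$ on $I$, which proves the claim.

*Claim 2: a restart occurs within $n_0$ rounds.*

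By (17),
$$qW=\frac{W^2}S+O(h)\ge\frac{W^2}{2+S}-o(1)\ge2-S-o(1)\ge\frac12-D^2-o(1).$$
Suppose that no restart occurs. Since $1/h=o(n_0)$, (18) gives $\sum D^2\ge(1/6-o(1))n_0$ over the $n_0$ rounds. By (16), $Q$ falls by at least $1/(2\sqrt k)$. This contradicts (15) and Claim 1.

At the restart, $\bar w_\pm\le1$, while Claim 1 gives $\bar w_+^2+\bar w_-^2\ge2-O(h)$. Hence $\bar w_+\ge1-O(h)$, proving (b).

Also $Q\le4$ at the restart, so by (15) and (16), Stage 3 lasts $\Omega(1/(kh^2))$ rounds. The whole epoch lasts at most $2/\alpha+2/\omega+n_0\le1/h^2$ rounds. This proves (a). ∎

### D.3 Choosing $R$

Fix a sufficiently large $k$ and let $d_0=2k+2$. Since $h_j\le\eta\mu_j/k^2$, we may assume that in Lemma D.1 the increase in (c) lies in $[\eta\mu_j/(6\sqrt k),\ \eta\mu_j]$, while the increase in (b) is at most $\eta\mu_j/(12\sqrt k)$. From now on, constants may depend on $k$.

Suppose $R\ge C_0/\bar\eta$ for a large constant $C_0$. Then $\rho_1\le\eta R/4$, and each increase in (c) is at most $\eta\le\eta R/4$. While $\rho_j\in[\eta R/4,\eta R]$, we have $\mu_j=\Theta(1/R)$. Before $\rho_j$ can exceed $\eta R$, there must therefore be $\Omega(R^2)$ complete epochs, each of length $\Omega(R^2/\bar\eta^2)$. These take more than $c_1R^4/\bar\eta^2$ rounds, for a constant $c_1>0$.

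Set $R=(\bar\eta^2T/c_1)^{1/4}$. If $R<C_0/\bar\eta$, the bound in the theorem is nonpositive for large $C$, and the zero game suffices. Otherwise Lemma D.1 applies to every epoch that begins by round $T$.

Let round $T$ lie in epoch $J+1$. Each of these epochs lasts $O(R^2/\bar\eta^2)$ rounds, so $J+1=\Omega(R^2)$. By (11),
$$\sum_{j\le J}\mu_j\ge\Omega(R)-1.$$

Player 2 never restarts, and neither $\rho$ nor $w_+$ is truncated. By (1) and Lemma D.1,
$$\mathrm{Reg}_2^T\ge\sum_{j\le J}\frac{\mu_j}{6\sqrt k}-2,\qquad\mathrm{Reg}_1^T\ge-\sum_{j\le J}\frac{\mu_j}{12\sqrt k}-1-\frac1\eta.$$
Both $\mathrm{Reg}_2^T$ and the social regret are thus at least $\Omega(R)-O(1/\bar\eta)$. ∎

## E Proof of Lemma 4.2 and Theorem 4.1

Implied constants in this section depend only on $n$ and $d$. We take $\eta\le1/(4d)$, so that $\|z^t\|_1$ and $\|\bar w^t\|_1$ are within $1/2$ of $\nu_t$. We use $\|r^t-r^{t-1}\|^2\lesssim\Lambda_t$, which follows from multilinearity. We also use the elementary bound
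$$\big\|a/\|a\|_1-b/\|b\|_1\big\|_1\le2\|a-b\|_1/\|a\|_1.$$

### E.1 Proof of Lemma 4.2

Put $F_t=B_t+\eta^2\Lambda_t$. We first show that
$$A_t+E_t\lesssim F_t.\tag{19}$$
If there was no restart in round $t-1$, then $E_t\lesssim\eta^2\Lambda_t$ and $\sqrt{A_t}\le\sqrt{B_t}+\sqrt{E_t}$. If there was one, then $z^t=w^{t-1}=\mathbf 1$ and $p^t=0$, so $A_t=0$ and $E_t=B_t$.

**Jumps.** Let $J_t=\|w^t-\bar w^t\|_1\le d$ and $\psi(w)=[\|\mathbf 1\|^2-\|w\|^2]^+\in[0,d]$. A restart lowers $\psi$ by $\sum_a(1-(\bar w_a^t)^2)\ge J_t$. The step from $w^{t-1}$ to $\bar w^t$ raises $\psi$ by at most $A_t$. It can do so only if $\|\bar w^t\|^2<d$, in which case $\nu_t\le d+1$. Hence
$$\sum_{t\in I}J_t\lesssim1+\sum_{t\in I}A_t/\nu_t\lesssim1+M_i+\eta^2V.\tag{20}$$

**Movement.** Let $\tilde x^t=w^t/\|w^t\|_1$ and $\xi^t=\tilde x^t-x^t$. Then
$$\|x^t-\tilde x^{t-1}\|^2\lesssim A_t/\nu_t^2,\qquad\|\xi^t\|^2\lesssim E_t/\nu_t^2+J_t.$$
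Since $x^t-x^{t-1}=(x^t-\tilde x^{t-1})+\xi^{t-1}$, we obtain
$$V_i+\sum_{t\in I}\|\xi^t\|^2\lesssim1+\sum_{t\in I}\big(F_t/\nu_t^2+J_t\big).\tag{21}$$
This gives (7), and together with (20) it gives (5).

**Improvement.** Write $w=w^{t-1}$ and omit the index $t$ on other vectors. From $\eta r=\bar w-w-p$ and $\langle p,\bar w\rangle=0$, we have
$$\eta\langle r,\bar w-w\rangle=B_t+\langle p,w\rangle,\qquad2\eta\langle r,\bar w\rangle=E_t-A_t+B_t=O(F_t).$$
Moreover,
$$\Big\langle u,\frac{\bar w}{\|\bar w\|_1}-\frac w{\nu_t}\Big\rangle=\frac{\langle r,\bar w-w\rangle}{\nu_t}+\langle r,\bar w\rangle\Big(\frac1{\|\bar w\|_1}-\frac1{\nu_t}\Big),$$
and the last factor is $O(\eta/\nu_t^2)$. Accounting for a possible restart,
$$\eta\langle u^t,\tilde x^t-\tilde x^{t-1}\rangle=\frac{B_t+\langle p^t,w^{t-1}\rangle}{\nu_t}+O(\eta)\Big(\frac{F_t}{\nu_t}+J_t\Big).$$

Summation by parts gives $\big|\sum_I\langle u^t,\xi^t-\xi^{t-1}\rangle\big|\lesssim1+V+\sum_I\|\xi^t\|^2$. With (20) and (21), this yields
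$$G_i=M_i+\sum_{t\in I}\frac{\langle p^t,w^{t-1}\rangle}{\nu_t}+O(\eta)(1+M_i+V).\tag{22}$$
The sum in (22) is nonnegative, which proves the lower bound in (6) for small $\eta$.

For the upper bound, suppose $p_a^tw_a^{t-1}>0$. Then round $t-1$ had no restart and did not truncate coordinate $a$, so $(\eta r_a^{t-1})^2\le B_{t-1}$. Thus
$$p_a^tw_a^{t-1}\le(p_a^t+w_a^{t-1})^2=(\eta r_a^t)^2\lesssim B_{t-1}+\eta^2\Lambda_t.$$
As $\nu_{t-1}\le2\nu_t$, the sum in (22) is $O(1+M_i+\eta^2V)$. ∎

### E.2 Proof of Theorem 4.1

Let $\rho=\|w_i^T\|$, so that $\mathrm{Reg}_i^T\le\rho/\eta$. All three bounds hold if $\rho\le4\sqrt d$, so assume otherwise.

Let $t_0<T$ be the last time with $\|w_i^{t_0}\|\le\rho/2$, and let $I=\{t_0+1,\dots,T\}$. Player $i$ does not restart in $I$. One update moves its weights by at most $2\eta\sqrt d$, so $\|w_i^{t_0}\|\ge\rho/4>\sqrt d$. Hence $t_0\ge1$, there is no restart at $t_0$ either, and $\nu_t\ge\rho/4$ on $I$.

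For $t\in I$ we therefore have $E_t\lesssim\eta^2\Lambda_t$ and $A_t\ge B_t/2-E_t$. Summing Lemma 2.1 gives
$$\rho^2+\sum_{t\in I}B_t\lesssim\eta^2V,\qquad\text{and so}\qquad M_i\lesssim\eta^2V.\tag{23}$$
Summing (5) over all players and absorbing the term $\eta^2V$ gives
$$V\lesssim1+\sum_jM_j.\tag{24}$$

**Any number of players.** Every player has $B_t\lesssim\eta^2$, so $V\lesssim1+\eta^2T$. By (23), $\rho\lesssim\eta+\eta^2\sqrt T$, which proves the first bound.

**Two players.** Let $j$ be the opponent of $i$. By (23), (24) and the lower bound in (6), for small $\eta$,
$$V\lesssim1+[G_j]^+.\tag{25}$$
By (7) and (23), $V_i\lesssim1+\eta^2V/\rho^2\lesssim\eta^2V/\rho^2$.

We now follow the idea of [4]. The vector $u_j^t$ depends only on $x_i^t$, so summation by parts and Cauchy–Schwarz give
$$|G_j|\lesssim1+\eta\sqrt{TV_i}\lesssim1+\eta^2\sqrt{TV}/\rho.$$
Substituting into (25) yields $V\lesssim1+\eta^4T/\rho^2$. By (23), $\rho^2\lesssim\eta^2+\eta^6T/\rho^2$. Hence $\rho\lesssim\eta+\eta^{3/2}T^{1/4}$, which proves the second bound.

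**Zero-sum games.** Let player 1 receive $x^\top Uy$, and put $\Phi_t=(x^t)^\top Uy^t$. Then
$$G_1-G_2=\eta\sum_{t\in I}\Big(\Phi_t-\Phi_{t-1}+(x^t-x^{t-1})^\top U(y^t-y^{t-1})\Big)=O(\eta)(1+V).$$
The upper bound in (6), together with (23), gives $G_i\lesssim1+\eta V$. Hence $G_j\lesssim1+\eta V$ as well.

By (25), $V\lesssim1$ for small $\eta$. Now (23) gives $\rho\lesssim\eta$, which contradicts $\rho>4\sqrt d$ when $\eta_0$ is small enough. This proves the third bound. ∎

## F Proof of Corollary 4.3

The upper bounds follow from Theorem 4.1 and $\mathrm{Reg}_i^T\le2T$. For the tuned bounds, take $\eta=\eta_0$, $\eta=\eta_0T^{-1/6}$ and $\eta=\eta_0T^{-1/4}$, respectively.

For the lower bounds, first give one player the constant utility vector $(1,0)$ and give every other player a single action. With two players, this game can be made zero-sum. Its individual and social regret both equal $\sum_tx_2^t$.

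We have $x_2^1=1/2$. For $t\le1/(2\eta)$ we have $z_2^t\ge1/2$ and $z_1^t\le3/2$, so $x_2^t\ge1/4$. Hence, for every $\eta>0$, both worst cases are at least
$$\tfrac1{16}\min\{T,1/\bar\eta\}.$$
This settles the zero-sum class, and all three classes when $T\le1/\bar\eta$.

For $T>1/\bar\eta$, take the larger of this bound and the bound of Theorem 3.3 or Theorem 3.2, adding single-action players if $n>3$. This absorbs the term $-C/\bar\eta$ and gives
$$\Omega\big(1/\bar\eta+\bar\eta^{1/2}T^{1/4}\big)\qquad\text{and}\qquad\Omega\big(1/\bar\eta+\bar\eta\sqrt T\big),$$
respectively. For every $\eta>0$, these are $\Omega(T^{1/6})$ and $\Omega(T^{1/4})$. ∎
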